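# How Many Multipliers? Sharp Sample-Size Bounds for the Multifractal Duration Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many observations are needed to learn the number $k$ of multipliers in the Markov-Switching Multifractal Duration (MSMD) model. We consider binomial or log-normal multipliers and Weibull or log-normal innovations. We let $k$ vary while the total latent variance, the noise variance and the band of switching rates stay in a fixed compact set. Order $k^4$ observations are then necessary and sufficient, whereas minimizing the Whittle criterion over $k$ requires order $k^6$. With log-normal innovations, no function of the periodogram at the Fourier frequencies improves on $k^6$, and the best uniform rate for estimating the frequency parameter $b$ from the periodogram is $n^{-1/4}$. Adding one fourth-order statistic to the Whittle estimates attains both the threshold $k^4$ and the rate $n^{-1/2}$.

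## 1 Introduction

The waiting times between price changes are persistent over many time scales. Žikeš, Baruník and Shenai (2012, henceforth ZBS) model this persistence with a product of $k$ independently switching multipliers, following the volatility model of Calvet and Fisher (2004). Chen, Diebold and Schorfheide (2013) proposed such a model independently. ZBS prove that the Whittle estimator is $\sqrt n$-consistent when $k$ is given. In practice $k$ must be chosen from the data, and we ask how far their result can be extended to cover this choice.

Their estimates point to a difficulty. For the Swiss franc, with binomial multipliers and Weibull innovations, panel B of their Table 4 gives the values below. Here $b$ is the ratio of successive switching rates and $\sigma_m^2$ is the variance of one log multiplier.

| $k$ | $k\log b$ | $k\sigma_m^2$ | Whittle quasi-log-likelihood |
|---|---|---|---|
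| 4 | 5.69 | 0.60 | −3381.884 |
| 6 | 5.73 | 0.61 | −3381.712 |
| 8 | 5.72 | 0.61 | −3381.651 |

Additional multipliers divide the same variance more finely over a band of rates of the same width, and the fit hardly changes. We study the model along this direction.

We first show that, for every $n$, the laws of $n$ durations with $k$ and $k'$ multipliers are within $C\sqrt n\,|1/k-1/k'|$ in total variation. Hence no procedure, including exact maximum likelihood, can determine $k$ from $o(k^4)$ observations. At this sample size a single multiplier moves the data vector by a Euclidean distance of order $\sqrt{n/k}=k^{3/2}$, so it cannot be treated as a small perturbation. The proof uses an expansion that is local in time.

Second, we show that Whittle selection of $k$ has threshold $k^6$. For log-normal innovations the loss lies in the periodogram itself, so no penalty, weighting or specification test based on it can remove the loss. Finally, we give a closed-form correction that attains the threshold $k^4$.

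Earlier work chooses $k$ by likelihood comparisons (Calvet and Fisher, 2004) or by simulation-based estimation (Czellar, Frazier and Renault, 2020). Kasahara and Shimotsu (2018) study tests for a fixed number of Markov regimes, and Gassiat and Naulet (2026) give minimax bounds for the order of Gaussian mixtures. The closest analogue of our problem is estimating $N$ from independent Binomial$(N,p)$ observations with $Np$ bounded. Hall (1994) obtains relative consistency once the sample size dominates $N^2$. Schneider et al. (2018) prove exact recovery from about $N^6$ observations and report numerical evidence for a threshold at $N^4$. In our problem the components are hidden, serially dependent and heterogeneous, and we know of no earlier sample-size bounds for it.

Our proofs use cumulant expansions in the tradition of Barbour (1986); see Erdős, Krüger and Schröder (2019) for a version with dependence. We also use the invariance of the periodogram under phase rotations, which underlies the surrogate data of Theiler et al. (1992).

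Section 2 sets out the model. Section 3 gives the lower bounds and the estimators that attain them, and Section 4 concludes. All proofs are in the Appendix.

## 2 The MSMD Model

### 2.1 Parametrization

The logarithmic durations are

$$x_i=\mu+S_i+e_i,\qquad S_i=\sqrt{v/k}\,\sum_{j=1}^k\xi_{j,i}.\tag{2.1}$$

The $\xi_j$ are independent stationary Markov chains. At each date, chain $j$ is refreshed with probability $\gamma_j$ by a new copy of a mark $Z$, and otherwise keeps its value. For binomial multipliers $Z=\pm1$ with equal probability. For log-normal multipliers $Z$ is standard normal.

The $e_i$ are the centered logarithms of the innovations. They are iid with variance $\sigma_e^2$ and independent of the chains. The innovations are either Weibull, which includes the exponential case, or log-normal. The families of multipliers and innovations are fixed throughout.

We write the switching probabilities as

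$$\gamma_j=1-\exp(-e^{u_j}),\qquad u_j=\alpha+L\,\frac{j-1/2}{k},\qquad L=\beta-\alpha>0.\tag{2.2}$$

This is the specification $\gamma_j=1-(1-\gamma_k)^{b^{j-k}}$ of ZBS, with $\log b=L/k$ and $\sigma_m^2=v/k$.

The parameter $\theta=(v,\alpha,\beta,\sigma_e^2)$ ranges over a compact box $\Theta$ with nonempty interior, on which $v>0$, $\alpha<\beta$ and $\sigma_e^2>0$. The mean $\mu$ is unrestricted. The letters $C$ and $a$ denote positive constants that depend only on $\Theta$ and may change from line to line.

### 2.2 Autocovariances, spectral density and fourth cumulants

Let $g_h(u)=\exp(-|h|e^u)$. The autocovariance function and spectral density are

$$c(h)=\sigma_e^2\mathbf 1_{\{h=0\}}+\frac vk\sum_{j=1}^kg_h(u_j),\qquad f(\omega;k,\theta)=\frac1{2\pi}\sum_hc(h)e^{-\iota\omega h}.\tag{2.3}$$

We also allow $k=\infty$. In that case $S$ is the centered Gaussian process with autocovariance $(v/L)\int_\alpha^\beta g_h(u)\,du$. By Lyapunov's theorem it is the limit of (2.1) in finite-dimensional distributions. Put $\mathcal K=\{2,3,\dots,\infty\}$.

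Appendix A.1 shows that for every $k\in\mathcal K$,

$$\Gamma:=\operatorname{cum}(x_0,x_0,x_1,x_1)-\operatorname{cum}(x_0,x_0,x_0,x_1)=\frac{H(k,\theta)}{k},\tag{2.4}$$

where $H(k,\theta)=2v\,[c(1)-c(2)]\ge a$.

In particular, $\{x_i\}$ is never a Gaussian process when $k$ is finite. Section 3.2 of ZBS treats it as Gaussian when both multipliers and innovations are log-normal, but this holds only for the marginal law of each $x_i$.

## 3 Estimation and inference

### 3.1 A lower bound for all procedures

Let $P_k^n$ be the law of $(x_1,\dots,x_n)$. Laws being compared always share the same $\mu$ and $\theta$.

**Proposition 1.** *For all $n\ge1$, $\theta\in\Theta$ and $k,k'\in\mathcal K$,*

$$d_{TV}(P_k^n,P_{k'}^n)\le C\sqrt n\,\Big|\frac1k-\frac1{k'}\Big|.$$

The two error probabilities of any test of $k$ against $k+1$ therefore sum to at least $1-C\sqrt n/k^2$, even if $\mu$ and $\theta$ are known. When $n=o(k^2)$, the model cannot even be distinguished from the one with $k=\infty$, which has no regime switching.

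### 3.2 Whittle estimation

Let $\omega_j=2\pi j/n$ and $I_n(\omega)=(2\pi n)^{-1}|\sum_{i=1}^nx_ie^{-\iota\omega i}|^2$. Let $(\hat k,\hat\theta)$ minimize

$$Q_n(k,\theta)=\frac1n\sum_{j=1}^{n-1}\Big(\log f(\omega_j;k,\theta)+\frac{I_n(\omega_j)}{f(\omega_j;k,\theta)}\Big)$$

over $\mathcal K\times\Theta$.

**Proposition 2.** *(i) For all $n\ge2$ and $(k,\theta)\in\mathcal K\times\Theta$,*

$$\mathrm E\big[|\hat\theta-\theta|^2+(\hat k^{-2}-k^{-2})^2\big]\le C/n.$$

*In particular, $\mathbb P(\hat k\ne k)\le Ck^6/n$ for finite $k$.*

*(ii) Fix $\theta$ in the interior of $\Theta$. If $n\to\infty$ and $k=k_n$ is finite with $n/k^6\to0$, then $\mathbb P(\hat k=k)\to0$.*

The exponent arises because (2.3) is a midpoint rule, whose error is of order $k^{-2}$. Successive spectral densities differ by order $k^{-3}$, while successive values of $\Gamma$ differ by order $k^{-2}$.

### 3.3 Other procedures based on the periodogram

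Close spectral densities do not by themselves limit what the periodogram can reveal, because its joint law also depends on higher cumulants. The next result controls that joint law. Let $\Pi_k^n$ be the law of $(I_n(\omega_j))_{0\le j<n}$.

**Proposition 3.** *Suppose that the innovations are log-normal. For all $n\ge1$, $\theta\in\Theta$ and $k,k'\in\mathcal K$,*

$$d_{TV}(\Pi_k^n,\Pi_{k'}^n)\le C\sqrt n\,\Big|\frac1{k^2}-\frac1{k'^2}\Big|+C\,\Big|\frac1k-\frac1{k'}\Big|.$$

Under this assumption, every periodogram-based test of $k$ against $k+1$ is asymptotically no better than guessing when $k\to\infty$ and $n=o(k^6)$. This covers penalized Whittle criteria and the spectral goodness-of-fit statistic used by ZBS.

### 3.4 A fourth-order correction

Let $\hat\Gamma$ be the cumulant difference in (2.4), computed for the empirical distribution of the pairs $(x_i,x_{i+1})$, $i<n$. Let $\tilde k$ be an element of $\mathcal K$ whose reciprocal is closest to $\hat\Gamma/H(\hat k,\hat\theta)$.

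**Proposition 4.** *For all $n\ge2$, $(k,\theta)\in\mathcal K\times\Theta$ and $z>0$,*

$$\mathbb P\big(|1/\tilde k-1/k|>z\big)\le\frac{C}{nz^2}.$$

*In particular, $\mathbb P(\tilde k\ne k)\le Ck^4/n$ for finite $k$.*

These results also give the rates for $b=e^{L/k}$ and $\sigma_m^2=v/k$ when $k$ is unknown. Substituting $(\tilde k,\hat\theta)$ yields errors that are $O_p(n^{-1/2})$ uniformly over $\mathcal K\times\Theta$. Substituting $(\hat k,\hat\theta)$ yields $O_p(n^{-1/4})$, because $|\hat k^{-1}-k^{-1}|^2\le|\hat k^{-2}-k^{-2}|$.

For the converse, compare $k$ with $2k$, so that $b$ and $\sigma_m^2$ each differ by at least $a/k$. Take $k=\lceil An^{1/2}\rceil$ in Proposition 1 and $k=\lceil An^{1/4}\rceil$ in Proposition 3. For a large constant $A$ the total variation distance is at most $1/2$. Every estimator then errs by at least $a/(2k)$ with probability at least $1/4$ under one of the two laws.

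Thus each of the following orders is sharp.

| | Full sample | Periodogram only (log-normal innovations) |
|---|---|---|
| Sample size to determine $k$ | $k^4$ | $k^6$ |
| Sample size to tell $k$ from $2k$ or $\infty$ | $k^2$ | $k^4$ |
| Uniform error for $b$ and $\sigma_m^2$ | $n^{-1/2}$ | $n^{-1/4}$ |

## 4 Conclusion

On a compact parameter set, the $\sqrt n$ rate of ZBS survives an unknown number of multipliers for the two variances and the endpoints of the band of rates. The Whittle criterion nevertheless needs order $k^2$ times more observations than necessary to determine $k$. One fourth-order statistic closes this gap.

We have not evaluated the constants, so the empirical table in the Introduction serves only as motivation. Our results do not cover bands that widen with $k$. It also remains open whether Proposition 3 holds for Weibull innovations, for which we prove the $k^6$ barrier only for Whittle selection.

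## A Mathematical appendix

### A.1 Cumulants and identification

Consider one chain, with $\rho=1-\gamma$ and $m_4=\mathrm EZ^4$. Conditioning on whether it is refreshed at date 1 gives

$$\operatorname{cum}(\xi_0,\xi_0,\xi_1,\xi_1)=\rho(m_4-1)-2\rho^2,\qquad\operatorname{cum}(\xi_0,\xi_0,\xi_0,\xi_1)=\rho(m_4-3).$$

The difference is $2(\rho-\rho^2)$. Cumulants add over independent components, and the noise contributes to neither of these two. Multiplying by $(v/k)^2$ and summing proves (2.4). For $k=\infty$ both sides vanish.

For $2\le p\le8$ and $i_1\le\dots\le i_p$ we also have, uniformly in $k$,

$$|\operatorname{cum}(x_{i_1},\dots,x_{i_p})|\le Ce^{-a(i_p-i_1)}.\tag{A.1}$$

Indeed, a chain fails to refresh during the largest gap between the indices with exponentially small probability. Its moments therefore factor across that gap up to an exponentially small error, and exact factorization would make the cumulant vanish. Summing over chains costs $k(v/k)^{p/2}\le C$. For $k=\infty$ only the covariance of $S$ contributes.

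Put $\eta=k^{-2}$ and $\zeta=(\eta,\theta)$, and write $f_\zeta$ for the spectral density. The admissible values of $\zeta$ form a compact set, on which $a\le f_\zeta\le C$.

**Lemma 1.** *The map $\zeta\mapsto f_\zeta$ extends to a $C^3$ map from $[0,1/4]\times\Theta$ into the even $C^2$ functions on the circle. At $\eta=0$ its five first partial derivatives are linearly independent. For admissible $\zeta,\zeta'$,*

$$\|f_\zeta-f_{\zeta'}\|_{L^2}\ge a|\zeta-\zeta'|.$$

*Proof.* The function $\sum_hg_h(u)e^{-\iota\omega h}$ is smooth in $(u,\omega)$. The Euler–Maclaurin formula for the midpoint rule gives

$$f(\omega;k,\theta)=\sum_{p=0}^4k^{-2p}f_p(\omega;\theta)+r_k(\omega;\theta),$$

where the $f_p$ are smooth, and $r_k$ and each of its derivatives are $O(k^{-10})$. Choose a smooth $\chi$ supported in $[-1/4,1/4]$ with $\chi(0)=1$. Define the extension as

$$\sum_{p=0}^4\eta^pf_p+\sum_{k\ge2}\chi\big(k^3(\eta-k^{-2})\big)r_k.$$

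The terms of the second sum have disjoint supports in $\eta$, and their derivatives of order at most three are $O(k^{-1})$. So the extension is $C^3$, including at $\eta=0$.

The autocovariances at lags $h\ge1$ are

$$c(h)=\frac vL\int_\alpha^\beta g_h(u)\,du-\frac{vL\eta}{24}\big(g_h'(\beta)-g_h'(\alpha)\big)+O(\eta^2).$$

Use coordinates $(\eta,\alpha,v/L,\beta)$ and put $r=e^\alpha<r'=e^\beta$. At $\eta=0$, as $h\to\infty$, the four derivatives are asymptotic to nonzero multiples of $he^{-rh}$, $e^{-rh}$, $h^{-1}e^{-rh}$ and $e^{-r'h}$. They are therefore independent. The derivative in $\sigma_e^2$ affects only $h=0$.

For fixed finite $k\ge2$, the four $\theta$-derivatives are also independent. To see this, note that the $2k$ sequences $g_h(u_j)$ and $hg_h(u_j)$ are independent. A vanishing directional derivative must then leave $v$ and every $u_j$ unchanged, hence also $\alpha$, $\beta$ and $\sigma_e^2$.

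Next, $(c(h))_{h\ge1}$ is the moment sequence of a compactly supported measure on $(0,1)$, which it determines. The mass of this measure gives $v$, and its support gives $k$, $\alpha$ and $\beta$. Then $c(0)$ gives $\sigma_e^2$. Thus the map is injective on admissible values.

Suppose the final inequality failed along a sequence of pairs. By compactness and injectivity, both members would converge along a subsequence to one point. Their normalized differences would give a vanishing nontrivial combination of derivatives there. Positive admissible values of $\eta$ are isolated, so this contradicts one of the two independence statements. ∎

### A.2 A local cumulant expansion

Fix $n$ and a finite $k\ge k_0$, where $k_0$ is a sufficiently large constant. Test functions are smooth functions on $\mathbb R^n$ that are bounded together with each derivative. Distances between the sites $1,\dots,n$ are measured modulo $n$.

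An *elementary operator* of order $m\ge1$ is $\partial_{i_1}\cdots\partial_{i_m}T_\Delta$, where $T_\Delta F=F(\cdot+\Delta)$ and $\|\Delta\|_\infty\le Ck^{-1/4}$. It *acts* at $i_1,\dots,i_m$ and on the support of $\Delta$. It has *radius $r$ about* a tuple of sites $A$ if:

- every site where it acts is within distance $r$ of an entry of $A$;
- every entry of $A$ is within distance $r$ of one of $i_1,\dots,i_m$.

A random operator $D$, independent of $e$, is *localized at $A$ with size $\delta$* if $D=\sum_{r\ge0}D_r$, where $D_r$ is a signed mixture of elementary operators of radius $r$ about $A$, and its total absolute mass $|D_r|$ satisfies $(\mathrm E|D_r|^2)^{1/2}\le\delta e^{-ar}$.

Sizes add under summation. If we multiply $D$ by a deterministic differential operator localized at $A'$ with size $\delta'$, the product is localized at $(A,A')$ with size $C\delta\delta'$. All orders below are at most eight, and all tuples have length at most four.

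**Lemma 2.** *Let $\mathcal A$ be a set of tuples of the same length, and let $D_A$ be localized at $A$ with size $\delta$ for each $A\in\mathcal A$. Let $x-e$ and these operators be jointly independent of $e$. For every test function with $|F|\le1$,*

$$\Big|\sum_{A\in\mathcal A}\mathrm E[D_AF(x)]\Big|\le C\delta\,|\mathcal A|^{1/2}.$$

*Proof.* Let $\varphi$ be the density of $e_1$. For small $|d|$ and $m\le8$,

$$\int\frac{\varphi^{(m)}(y-d)^2}{\varphi(y)}\,dy\le C,\qquad\int\frac{\varphi(y-d)^2}{\varphi(y)}\,dy\le e^{Cd^2}.\tag{A.2}$$

This is immediate for Gaussian noise. For Weibull innovations, $\varphi$ is an affine rescaling of $\exp(y-e^y)$. For that density, substituting $w=e^y$ turns the integrands into polynomials in $w$ times $\exp(-(2e^{-d}-1)w)$. The second integral equals $e^{-2d}/(2e^{-d}-1)=1+O(d^2)$.

Condition on everything except $e$. Let $D$ be elementary, with $m_i$ derivatives at site $i$. Integration by parts gives $\mathrm E_e[DF(x)]=\mathrm E_e[F(x)D^*]$, where

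$$D^*=\prod_i\frac{(-1)^{m_i}\varphi^{(m_i)}(e_i-\Delta_i)}{\varphi(e_i)}.$$

Extend $D\mapsto D^*$ linearly. By (A.2), the conditional $L^2$ norm of $D_{A,r}^*$ is at most $C\exp(Crk^{-1/2})|D_{A,r}|$.

A factor with $m_i\ge1$ has mean zero. Two such products are therefore orthogonal if one operator differentiates at a site where the other does not act. Hence $D_{A,r}^*$ and $D_{A',r}^*$ are orthogonal unless every entry of $A'$ lies within $2r$ of an entry of $A$. For each $A$ there are at most $C(r+1)^4$ such tuples $A'$. Removing the conditioning,

$$\Big\|\sum_AD_{A,r}^*\Big\|_2\le C(r+1)^2\exp(Crk^{-1/2}-ar)\,\delta\,|\mathcal A|^{1/2}.$$

This is summable in $r$, uniformly for $k\ge k_0$. ∎

Represent a chain on $\{1,\dots,n\}$ by independent refresh indicators and marks $(B_i,Z_i)$, with $B_1=1$. Assume that its refresh probability $\gamma$ lies in the compact subset of $(0,1)$ determined by $\Theta$. Assume also that

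$$Z\text{ is symmetric},\qquad\mathrm EZ^2=1,\qquad|Z|\le2k^{1/4},\qquad\|Z\|_\nu\le C_\nu\ \text{ for all }\nu<\infty.\tag{A.3}$$

**Lemma 3.** *Let $x-\sigma\xi$ be independent of the variables $(B_i,Z_i)$, where $0<\sigma\le Ck^{-1/2}$. Let $U=\xi_l$, or $U=B_l-\gamma$ with $l\ge2$. For $1\le m\le6$ and all test functions,*

$$\mathrm E[UF(x)]=\sum_{p=1}^{m-1}\mathrm E[P_pF(x)]+\mathrm E[RF(x)],$$

*where*

$$P_p=\frac{\sigma^p}{p!}\sum_{i_1,\dots,i_p}\operatorname{cum}(U,\xi_{i_1},\dots,\xi_{i_p})\,\partial_{i_1}\cdots\partial_{i_p}.$$

*The operator $P_p$ is localized at $l$ with size $C\sigma^p$. The operator $R$ depends only on the $(B_i,Z_i)$, has order $m$, and is localized at $l$ with size $C\sigma^m$.*

*Proof.* Let $\mathcal C_p$ be the class of operators

$$\sum_{W\ni l}\ \sum_{\mathbf i\in W^p}U_{W,\mathbf i}\,\partial_{\mathbf i}$$

with the following properties. The index $W$ runs over subintervals of $\{1,\dots,n\}$. The coefficient $U_{W,\mathbf i}$ is a function of $(B_s,Z_s)_{s\in W}$, and $\|U_{W,\mathbf i}\|_\nu\le C_\nu\sigma^pe^{-a_\nu|W|}$ for every $\nu<\infty$. Both choices of $U$ belong to $\mathcal C_0$. For $\xi_l$, split according to the last refresh up to date $l$.

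Take a term of an operator in $\mathcal C_p$ with $p<m$. Resample $(B_s,Z_s)_{s\in W}$ independently, and let $\Delta$ be the resulting change in $\sigma\xi$. Then $x+\Delta$ has the law of $x$ and is independent of $U_{W,\mathbf i}$. With $G=\partial_{\mathbf i}F$ and $q=m-p$, Taylor's formula gives

$$\begin{aligned}\mathrm E[U_{W,\mathbf i}G(x)]={}&\mathrm E[U_{W,\mathbf i}]\,\mathrm E[G(x)]-\sum_{s=1}^{q-1}\frac1{s!}\mathrm E[U_{W,\mathbf i}(\Delta\cdot\partial)^sG(x)]\\&-\int_0^1\frac{(1-y)^{q-1}}{(q-1)!}\,\mathrm E[U_{W,\mathbf i}(\Delta\cdot\partial)^qG(x+y\Delta)]\,dy.\end{aligned}\tag{A.4}$$

Extend $W$ on each side to the nearest refresh, or to the end of the sample if there is none. Call the result $W'$. The vector $\Delta$ is supported in $W'$, with $\|\Delta\|_\infty\le Ck^{-1/4}$ and $\|\Delta_i\|_\nu\le C_\nu\sigma$. For each interval $V\supset W$, the vector $\Delta\mathbf 1_{\{W'=V\}}$ depends only on the original variables in $V$ and on the resampled ones. Also $\mathbb P(W'=V)\le Ce^{-a(|V|-|W|)}$. Hölder's inequality gives

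$$\big\|U_{W,\mathbf i}\,\Delta_{j_1}\cdots\Delta_{j_s}\mathbf 1_{\{W'=V\}}\big\|_\nu\le C_\nu'\sigma^{p+s}e^{-a_\nu'|V|}.\tag{A.5}$$

Now sum (A.4) over $W$ and $\mathbf i$, split according to $W'=V$, and average over the resampled variables. The choices of intervals and indices contribute only powers of $|V|$, which are absorbed in (A.5). The three parts of (A.4) yield, respectively:

- a deterministic differential operator of order $p$, localized at $l$ with size $C\sigma^p$ when $p\ge1$;
- elements of $\mathcal C_{p+1},\dots,\mathcal C_{m-1}$;
- a remainder of order $m$, localized at $l$ with size $C\sigma^m$.

Applying this step for $p=0,\dots,m-1$ proves the expansion with some deterministic homogeneous operators $P_p$, where $P_0=\mathrm EU=0$.

To identify them, take $F(x)=e^{\iota\lambda\cdot x}$. As $\lambda\to0$,

$$\frac{\mathrm E[Ue^{\iota\sigma\lambda\cdot\xi}]}{\mathrm E[e^{\iota\sigma\lambda\cdot\xi}]}=\sum_{p<m}P_p(\iota\lambda)+O(|\lambda|^m).$$

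The left side is the generating function of the stated cumulants. ∎

### A.3 Proof of Proposition 1

(a) *Reductions.* It suffices to prove the bound $C\sqrt n\,k^{-2}$ for $k'=k+1$. Summation then gives all finite $k'$. The case $k'=\infty$ follows because total variation is lower semicontinuous under weak convergence. By enlarging $C$ we may assume $k\ge k_0$.

Binomial marks satisfy (A.3). For normal marks, condition $Z$ on $|Z|\le k^{1/4}$ and rescale it to unit variance, in both models. Then (A.3) holds, and the law of each mark changes by at most $Ce^{-\sqrt k/4}$ in total variation. Since $\min(1,y)\le\sqrt y$, the law of each sample changes by at most

$$\min\{1,Cnke^{-\sqrt k/4}\}\le C\sqrt n\,k^{-3}.\tag{A.6}$$

(b) *A path from $k$ to $k+1$.* For $t\in[k,k+1]$, divide $[0,1]$ into $k$ cells of length $1/t$ followed by one cell of length $1-k/t$. Let $w_j$ and $z_j$ be the lengths and midpoints. Give chain $j$ the amplitude $\sigma_j=\sqrt{vw_j}$ and the log rate $u_j=\alpha+Lz_j$, and set $S=\sum_{j\le k+1}\sigma_j\xi_j$. The endpoints of this path are the two models.

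Dots denote derivatives in $t\in(k,k+1)$. We have $|\dot w_j|\le k^{-2}$ for $j\le k$, $|\dot w_{k+1}|\le k^{-1}$, and $|\dot z_j|\le k^{-1}$ for all $j$. Since $w_j\le1/k$,

$$\sum_j\big(\sigma_j^{m-1}|\dot\sigma_j|+\sigma_j^m|\dot\gamma_j|\big)\le Ck^{-m/2},\qquad2\le m\le6.\tag{A.7}$$

The autocovariance $c_t(h)$ changes more slowly. Let $G(z)=g_h(\alpha+Lz)$, so that $\|G\|_{C^3[0,1]}\le Ce^{-a|h|}$. The exact error of the midpoint rule is

$$\int_0^1G-\sum_jw_jG(z_j)=\sum_j\frac{w_j^3}2\int_{-1/2}^{1/2}\big(\tfrac12-|y|\big)^2G''(z_j+w_jy)\,dy.$$

Differentiating in $t$ gives

$$|\dot c_t(h)|\le Ce^{-a|h|}\sum_j\big(w_j^2|\dot w_j|+w_j^3|\dot z_j|\big)\le Ck^{-3}e^{-a|h|}.\tag{A.8}$$

(c) *Differentiation along the path.* For a test function $F$, the expectation $\mathrm EF(x)$ is continuous on $[k,k+1]$. In the interior,

$$\frac d{dt}\mathrm EF(x)=\sum_{j,l}\dot\sigma_j\,\mathrm E[\xi_{j,l}\partial_lF(x)]+\sum_j\sum_{l\ge2}\frac{\dot\gamma_j}{\gamma_j(1-\gamma_j)}\mathrm E[(B_{j,l}-\gamma_j)F(x)].$$

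Let $m$ be 4 or 6. Apply Lemma 3 with remainder of order $m-1$ to the first sum and of order $m$ to the second. By (A.7),

$$\frac d{dt}\mathrm EF(x)=\sum_{p=1}^{m-1}\mathrm E[K_pF(x)]+\sum_l\mathrm E[R_lF(x)],\tag{A.9}$$

where $R_l$ has order $m$ and is localized at $l$ with size $Ck^{-m/2}$. Each $K_p$ is a deterministic homogeneous differential operator of order $p$. For $p\ge2$ it is a sum $\sum_lK_{p,l}$, with $K_{p,l}$ localized at $l$ with size $Ck^{-p/2}$.

Take $F(x)=e^{\iota\lambda\cdot x}$, divide (A.9) by $\mathrm EF(x)$, and compare Taylor coefficients at $\lambda=0$. This gives

$$K_p=\frac1{p!}\sum_{i_1,\dots,i_p}\Big[\frac d{dt}\operatorname{cum}(S_{i_1},\dots,S_{i_p})\Big]\partial_{i_1}\cdots\partial_{i_p}.$$

The odd terms vanish because the marks are symmetric. Now let $|F|\le1$. By (A.8) and Lemma 2,

$$|\mathrm E[K_2F(x)]|\le C\sqrt n\,k^{-3}.\tag{A.10}$$

With $m=4$, Lemma 2 bounds the remainder in (A.9) by $C\sqrt n\,k^{-2}$. Integrating over $t$ and taking the supremum over $F$ completes the proof. ∎

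### A.4 Proof of Proposition 2

(i) Let $\zeta$ be the true parameter. For an even $C^2$ function $w$ on the circle, put

$$\mathbb G_n(w)=\frac1n\sum_{j=1}^{n-1}w(\omega_j)\big(I_n(\omega_j)-f_\zeta(\omega_j)\big).$$

By (A.1), $\mathrm EI_n(\omega_j)=f_\zeta(\omega_j)+O(1/n)$ uniformly for $1\le j<n$. The random part of $\mathbb G_n(w)$ is $n^{-1}y'My$, where $y_i=x_i-\mu$ and $M$ is a symmetric circulant matrix with eigenvalues $0$ and $w(\omega_j)/(2\pi)$.

By (A.1), the covariance matrix has bounded operator norm and the fourth cumulants are uniformly summable. Hence $\operatorname{Var}(y'My)\le C\|M\|_F^2$. It follows that $\|\mathbb G_n(\cos(h\,\cdot))\|_2\le Cn^{-1/2}$ uniformly in $h$. Expanding $w$ in a cosine series gives, simultaneously for all $w$,

$$|\mathbb G_n(w)|\le C\|w\|_{C^2}V_n,\qquad V_n=\sum_{h\ge0}\frac{|\mathbb G_n(\cos(h\,\cdot))|}{1+h^2},\qquad\mathrm EV_n^2\le\frac Cn.\tag{A.11}$$

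Write $\hat\zeta=(\hat k^{-2},\hat\theta)$. Then

$$0\ge Q_n(\hat\zeta)-Q_n(\zeta)=\frac1n\sum_{j=1}^{n-1}\Big(\log\frac{f_{\hat\zeta}}{f_\zeta}+\frac{f_\zeta}{f_{\hat\zeta}}-1\Big)(\omega_j)+\mathbb G_n\Big(\frac1{f_{\hat\zeta}}-\frac1{f_\zeta}\Big).$$

Each summand is at least $a(f_{\hat\zeta}-f_\zeta)^2(\omega_j)$. Replacing the resulting sum by an integral costs at most $C|\hat\zeta-\zeta|^2/n$. For large $n$, Lemma 1 and (A.11) therefore give

$$0\ge a|\hat\zeta-\zeta|^2-C|\hat\zeta-\zeta|V_n.$$

Thus $|\hat\zeta-\zeta|\le CV_n$. Small $n$ are covered by enlarging $C$. The probability bound follows because $\hat k\ne k$ implies $|\hat k^{-2}-k^{-2}|\ge ak^{-3}$.

(ii) Here $k\to\infty$. Extend $Q_n$ by Lemma 1 to a neighborhood of $(0,\theta)$ in $[0,1/4]\times\Theta$ on which the spectral density stays bounded away from zero. On this neighborhood, the derivatives of $Q_n$ up to order three are uniformly $O_p(1)$. At the true parameter,

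$$\nabla Q_n(\zeta)=\mathbb G_n(\nabla f_\zeta^{-1}),\qquad\nabla^2Q_n(\zeta)=\Lambda_n+\mathbb G_n(\nabla^2f_\zeta^{-1}),$$

where $\Lambda_n=n^{-1}\sum_j(\nabla\log f_\zeta)(\nabla\log f_\zeta)'(\omega_j)$. By Lemma 1, $\Lambda_n$ has a positive definite limit. Part (i) and (A.11) give

$$\nabla Q_n(\hat\zeta)=\nabla Q_n(\zeta)+\Lambda_n(\hat\zeta-\zeta)+O_p(n^{-1}).\tag{A.12}$$

Consider the event $\hat k=k$. Outside an event of vanishing probability, $\hat\theta$ is interior, so $\nabla_\theta Q_n(\hat\zeta)=0$. The points $\eta=(k\pm1)^{-2}$ lie on opposite sides of $k^{-2}$, at distance $O(k^{-3})$, and neither gives a smaller value of $Q_n(\cdot,\hat\theta)$. Taylor's formula thus gives $\partial_\eta Q_n(\hat\zeta)=O_p(k^{-3})$.

The first coordinate of $\hat\zeta-\zeta$ vanishes on this event. Multiplying (A.12) by the first row of $\Lambda_n^{-1}$ shows that, on $\{\hat k=k\}$,

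$$Y_n:=\sqrt n\,\mathbb G_n(w_n)=O_p(\sqrt n\,k^{-3}+n^{-1/2})=o_p(1),\qquad w_n=(\Lambda_n^{-1}\nabla f_\zeta^{-1})_1.$$

It remains to show that $Y_n$ is rarely this small. By Lemma 1, $w_n$ converges uniformly to a nonzero function, so its matrix satisfies $\|M\|_F^2\ge an$ for large $n$.

Given $S$, the variable $\sqrt nY_n$ equals $e'Me$ plus an affine function of $e$. The products $e_ie_l$, $i<l$, are orthogonal to one another and to all functions of a single coordinate. Moreover, $\inf_s\operatorname{Var}(e_1^2+se_1)>0$. Hence $\operatorname{Var}(Y_n\mid S)\ge a\|M\|_F^2/n\ge a$.

We use the following case of Carbery and Wright (2001, Theorem 8). For a polynomial $Y$ of degree at most two under a log-concave law on $\mathbb R^n$, with $\|Y\|_2>0$,

$$\mathbb P(|Y|\le\delta\|Y\|_2)\le C\sqrt\delta,$$

where the constant is absolute. Both of our noise laws are log-concave. Applying the inequality conditionally on $S$ gives $\mathbb P(|Y_n|\le\delta)\le C\sqrt\delta$. Therefore $\limsup\mathbb P(\hat k=k)\le C\sqrt\delta$ for every $\delta>0$. ∎

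### A.5 Proof of Proposition 3

It suffices to prove the bound $C(\sqrt n\,k^{-3}+k^{-2})$ for $k'=k+1$. The reductions in A.3(a) apply, by (A.6) and the continuity of the periodogram as a function of $x$.

Let $F$ be a smooth, compactly supported function of the periodogram, with $|F|\le1$. By Parseval's identity it is a test function of $x$. Use (A.9) with $m=6$. By Lemma 2 and (A.10), all terms other than $K_4$ contribute at most $C\sqrt n\,k^{-3}$. So we only need to show, uniformly along the path, that

$$|\mathrm E[K_4F(x)]|\le C(\sqrt n\,k^{-3}+k^{-2}).\tag{A.13}$$

(a) *Phase rotations.* Read the indices of derivatives modulo $n$. For $h=1,\dots,n$, define $d_h\partial_i=\partial_{i+h}-\partial_{i-h}$. Extend $d_h$ to polynomials in the $\partial_i$ by linearity and the product rule. Put

$$J_h=\sum_i(x_i-\mu)\,d_h\partial_i.$$

This operator generates the flow with velocity $x_{i-h}-x_{i+h}$ in coordinate $i$. The flow multiplies each discrete Fourier coefficient by a number of modulus one, so $J_hF=0$.

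For a constant-coefficient differential operator $P$, we have $PJ_h-J_hP=d_hP$. This is immediate for $P=\partial_i$ and follows in general from the product rule. Taking $P=d_hK_4$ gives

$$(d_h^2K_4)F=-J_h(d_hK_4)F.\tag{A.14}$$

(b) *Averaging the left side.* Since $d_h^2\partial_i=\partial_{i+2h}+\partial_{i-2h}-2\partial_i$, the operator $d_h^2K_{4,l}$ equals $-8K_{4,l}$ plus a bounded number of other terms. In each of these, one or two of the four indices are shifted. Each therefore has size $Ck^{-2}$ and is localized at one of

$$(l,l\pm2h),\qquad(l,l\pm h),\qquad(l,l+h,l-h).$$

For each type, the map from $(l,h)$ to the tuple is at most two-to-one. Lemma 2 bounds the total contribution of these terms by $Cnk^{-2}$. Averaging (A.14) over $h$ gives

$$8\,\mathrm E[K_4F(x)]=\frac1n\sum_h\mathrm E[J_h(d_hK_4)F(x)]+O(k^{-2}).\tag{A.15}$$

(c) *Expanding the right side.* The noise is Gaussian, so $\mathrm E[e_iG(x)]=\sigma_e^2\mathrm E[\partial_iG(x)]$ for any test function $G$. Apply Lemma 3 with $m=3$ to each chain. Third cumulants vanish, and we obtain

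$$\mathrm E[(x_i-\mu)G(x)]=\sum_sc_t(i-s)\,\mathrm E[\partial_sG(x)]+\mathrm E[\tilde R_iG(x)],$$

where $\tilde R_i$ has order three and is localized at $i$ with size $C\sum_j\sigma_j^4\le C/k$.

Write $c_t(i-s)=c^\circ(i-s)+\Omega_{is}$, where $c^\circ(h)=\sum_{p\in\mathbb Z}c_t(h+pn)$. Since $c^\circ$ is even and $n$-periodic,

$$\sum_{i,s}c^\circ(i-s)\,\partial_s(\partial_{i+h}-\partial_{i-h})=0.$$

Consequently,

$$\mathrm E[J_hG(x)]=\sum_{i,s}\Omega_{is}\,\mathrm E[\partial_s(d_h\partial_i)G(x)]+\sum_i\mathrm E[\tilde R_i(d_h\partial_i)G(x)].\tag{A.16}$$

Take $G=\sum_l(d_hK_{4,l})F$. Each $d_hK_{4,l}$ is a sum of a bounded number of terms localized at $(l,l\pm h)$ with size $Ck^{-2}$.

For the first sum in (A.16), note that $|\Omega_{is}|\le Ce^{-a(n-|i-s|)}$. Also $n-|i-s|$ is at least the sum of the cyclic distances of $i$ and $s$ from site $n$. After summing over $i$ and $s$, we obtain terms localized at $(n,n\pm h,l,l\pm h)$ with size $Ck^{-2}$. Each choice of signs gives $n^2$ distinct tuples. By Lemma 2, their contribution to (A.15) is at most $Ck^{-2}$.

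The second sum gives terms localized at $(i,i\pm h,l,l\pm h)$ with size $Ck^{-3}$. Each choice of signs gives $n^3$ distinct tuples. Their contribution to (A.15) is at most $Cn^{-1}n^{3/2}k^{-3}=C\sqrt n\,k^{-3}$.

This proves (A.13). Integrating over $t$ and taking the supremum over $F$ completes the proof. ∎

### A.6 Proof of Proposition 4

We may assume $z\le1$. The statistic $\hat\Gamma$ is unchanged by adding a constant to the data. It is a fixed polynomial in the sample averages of the monomials of degree at most four in $(x_i-\mu,x_{i+1}-\mu)$, and $\Gamma$ is the same polynomial in their expectations.

By (A.1), these expectations are bounded and each average has variance at most $C/n$. The polynomial is Lipschitz on bounded sets, so Chebyshev's inequality gives

$$\mathbb P(|\hat\Gamma-\Gamma|>z)\le\frac C{nz^2}.$$

The function $H$ is bounded away from zero and, by Lemma 1, Lipschitz in $\zeta$. The definition of $\tilde k$ and (2.4) imply

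$$\Big|\frac1{\tilde k}-\frac1k\Big|\le2\,\Big|\frac{\hat\Gamma}{H(\hat k,\hat\theta)}-\frac{\Gamma}{H(k,\theta)}\Big|\le C\big(|\hat\Gamma-\Gamma|+|\hat\zeta-\zeta|\big).$$

Proposition 2(i) now gives the first assertion. The second follows because $\tilde k\ne k$ implies $|1/\tilde k-1/k|\ge1/(k(k+1))$. ∎
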